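# A Short Proof of the Sampling Guarantee for Maximum Inner Product Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sampling-MIPS algorithm of Ding, Yu and Hsieh (2019) ranks inner products by signed random counts. Their main theorem gives an explicit sample size at which the best candidate outscores all worse ones with probability at least $1-\delta$, and its proof rests on Bennett's inequality. In this paper, we prove the same guarantee, for entries of arbitrary sign and with the same constants, using a termwise comparison, the Cauchy–Schwarz inequality and concavity of the logarithm. The proof quotes no concentration inequality, optimizes no parameter, and shows that a weaker condition on the sample size suffices. The original theorem also summarizes the sample size as $O(\frac d\lambda\log n')$, where $d$ is the dimension, $\lambda$ the normalized gap and $n'$ the number of worse candidates. We prove this rate under the variance bound used in its original derivation, and show that it is false for unrestricted inputs.

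## 1 Introduction

Maximum Inner Product Search (MIPS) is the retrieval step in many recommender systems and classifiers. The input is a database $\mathbf h_1,\dots,\mathbf h_n\in\mathbb R^d$ and a query $\mathbf w\in\mathbb R^d$, and the task is to compute

$$\underset{j=1,\dots,n}{\operatorname{argmax}}\ \mathbf w^T\mathbf h_j .$$

To avoid evaluating all $n$ inner products, Sampling-MIPS (Ding et al., 2019) draws $B$ random entries of the database. Each draw adds $+1$ or $-1$ to the score of one candidate. Theorem 1 of that paper states how large $B$ should be for the scores to reveal the best candidate. Its condition is the output of Bennett's inequality, so a proof that avoids this inequality must still match Bennett's exponent on every input.

In this paper, we do so with two short lemmas. One draw changes the difference of two scores by $1$, $-1$ or $0$. If this change has mean $\mu>0$ and variance $\sigma^2$, the first lemma bounds the probability of a wrong order or a tie by

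$$\left(1+\mu^2/\sigma^2\right)^{-B/2}.$$

The second lemma shows, by one use of Jensen's inequality, that this is at least as strong as Bennett's bound. A union bound completes the proof.

**Notations:** We write $h_{jt}$ for coordinate $t$ of $\mathbf h_j$, and set $c_j=\mathbf w^T\mathbf h_j$ and $S=\sum_{j,t}|w_th_{jt}|$. We assume $S>0$, as the algorithm requires. The sample size $B$ is a positive integer, logarithms are natural, and $0^0=1$.

## 2 Related Work

### 2.1 Previous analyses of sampling for MIPS

Cohen and Lewis (1999) introduced sampling in proportion to inner products, and Ballard et al. (2015) used signed counts in diamond sampling. The algorithm and the guarantee studied here are due to Ding et al. (2019), whose proof applies the inequality of Bennett (1962).

The closest earlier argument is that of Lorenzen and Pham (2020, Theorem 1). For non-negative inputs, two candidates are drawn with probabilities $p>q$. By minimizing an exponential moment, they bound the probability of misordering these candidates by $(1-(\sqrt p-\sqrt q)^2)^B$. Their theorem does not cover signed inputs. Their calculation, however, needs only that the increments lie in $\{-1,0,1\}$, and this remains true with signs. We start from the same bound.

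### 2.2 Bounds from coding theory and mode estimation

Both steps of our Lemma 1 are known in coding theory. The first is the classical Bhattacharyya bound (see Gallager, 1968, Chapter 5) for a repetition code on a channel with errors and erasures. The second is a special case of the inequality $CB\le\sqrt{SB}$ between the Bhattacharyya parameter and the soft bit value (Wang et al., 2007). We prove both in full. Our contribution is the comparison in Lemma 2, which shows that these two elementary steps already imply the explicit guarantee of Ding et al. (2019). We do not know of an earlier source for this comparison.

Our Theorem 2 is an instance of the familiar fact that identifying the mode of a distribution takes a number of samples inversely proportional to the squared gap (see Shah et al., 2020).

## 3 The Sampling-MIPS Algorithm

The analysis concerns the screening phase, which consists of $B$ independent rounds. Each round has three steps:

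1. Draw $t$ with probability proportional to $|w_t|\sum_i|h_{it}|$.
2. Given $t$, draw $j$ with probability proportional to $|h_{jt}|$.
3. Add $\operatorname{sgn}(w_th_{jt})$ to the score $x_j$, which starts at $0$.

A round therefore selects $(j,t)$ with probability $|w_th_{jt}|/S$. Let $x_{jb}$ be the amount added to score $j$ in round $b$, so that $x_j=\sum_{b=1}^Bx_{jb}$. After screening, the algorithm evaluates the highest-scoring candidates exactly.

## 4 Mathematical Analysis of Sampling-MIPS

We state the two lemmas and then the guarantee. All proofs are in Section 7.

**Lemma 1.** *Let $Z_1,\dots,Z_B$ be i.i.d. with values in $\{-1,0,1\}$, mean $\mu>0$ and variance $\sigma^2$. Then*

$$P\Big(\sum_{b=1}^B Z_b\le0\Big)\le\left(\frac{\sigma^2}{\sigma^2+\mu^2}\right)^{B/2}.$$

**Lemma 2.** *Let $0<\mu\le1$ and $\sigma^2>0$, and put $T=\mu(1+\mu)$ and $M=(1+\mu)^{-2}$. Then*

$$D:=M\sigma^2\left[\Big(1+\frac T{\sigma^2}\Big)\log\Big(1+\frac T{\sigma^2}\Big)-\frac T{\sigma^2}\right]\le\frac12\log\Big(1+\frac{\mu^2}{\sigma^2}\Big).$$

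**Theorem 1.** *Let $m$ maximize $c_m$, let $J=\{j:c_j<c_m\}$, and suppose $n'=|J|\ge1$. For $j\in J$ define*

$$\lambda_j=\frac{c_m-c_j}{S},\qquad T_j=\lambda_j(1+\lambda_j),\qquad M_j=\frac1{(1+\lambda_j)^2},\qquad \sigma_j^2=\operatorname{Var}(x_{jb}-x_{mb}).$$

*Let $\delta\in(0,1)$. If for every $j\in J$*

$$B\ge\frac{\log\frac{n'}\delta}{M_j\sigma_j^2\left[\big(1+\frac{T_j}{\sigma_j^2}\big)\log\big(1+\frac{T_j}{\sigma_j^2}\big)-\frac{T_j}{\sigma_j^2}\right]},\tag{1}$$

*then*

$$P(x_m>x_j\ \text{for all } j\in J)\ge1-\delta .$$

*The conclusion still holds when (1) is replaced by the weaker condition*

$$B\ge\frac{2\log\frac{n'}\delta}{\log\big(1+\lambda_j^2/\sigma_j^2\big)}.\tag{2}$$

*An index with $\sigma_j=0$ imposes no condition on $B$.*

Condition (1) is exactly condition (6) in Theorem 1 of Ding et al. (2019), with $T_j$ and $M_j$ written in terms of $\lambda_j$.

The original statement adds that $B=O(\frac d\lambda\log n')$ suffices, where $\lambda=\min_{j\in J}\lambda_j$. The derivation of this rate (their Section 8.1.3) uses the bound $\sigma_j^2\le O(d\lambda)$, which is asserted there without proof. The next corollary gives the rate under that bound, and even under the weaker bound $\sigma_j^2=O(d\lambda_j)$.

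**Corollary 1.** *Condition (1) holds for $j$ whenever*

$$B\ge\frac{2(\sigma_j^2+2\lambda_j)}{\lambda_j^2}\log\frac{n'}\delta .$$

*In particular, if $\sigma_j^2\le Kd\lambda_j$ for all $j\in J$, then $B\ge\frac{2(Kd+2)}{\lambda}\log\frac{n'}\delta$ suffices. On every input, $B\ge\frac6{\lambda^2}\log\frac{n'}\delta$ suffices.*

The rate $O(\frac d\lambda\log n')$ cannot be proved without an additional hypothesis, as the following result shows.

**Theorem 2.** *For all $n\ge2$, $d\ge1$ and $\lambda\in(0,1)$, there is an input with positive entries, $n'=n-1$ and normalized gap $\lambda$, such that for every $B$,*

$$P(x_m>x_j\ \text{for all } j\in J)\le\frac1{\sqrt n}\big(1+(n-1)\lambda^2\big)^{B/2}.$$

For example, take $n=4$ and $\delta=\frac14$, fix $d$ and any constant $C>0$, and let $B=\lceil C\frac d\lambda\log\frac{n'}\delta\rceil$. As $\lambda\to0$, the upper bound tends to $\frac12$, which is less than $1-\delta$. The explicit guarantee (1) thus holds on every input, while its asymptotic summary does not.

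## 5 Comparison to the Original Proof

The original proof computes the mean and variance in two lemmas, centers the increments, and substitutes into Bennett's inequality. The tail estimate itself is inside that citation. Its standard proof bounds a moment generating function by the variance and the range, applies Markov's inequality, and optimizes the exponential parameter (see Bruch, 2024, Appendix C.5).

The proof in Sections 7.1.1–7.1.3 includes the tail estimate and needs none of those steps. It also never evaluates $\sigma_j^2$ in terms of the data. Its only outside tools are the Cauchy–Schwarz inequality, Jensen's inequality and the union bound.

The resulting bound can be better by a constant factor. Suppose the input is non-negative and $c_j=0$, so that $\sigma_j^2=\lambda_j(1-\lambda_j)$. As $\lambda_j\to0$, the coefficient of $\lambda_j^{-1}\log\frac{n'}\delta$ tends to $1/(2\log2-1)\approx2.59$ in (1), and to $2$ in (2).

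## 6 Conclusion

We gave a self-contained proof of the explicit Sampling-MIPS guarantee for general inputs. A score difference moves in steps of $1$, $-1$ or $0$, which gives a tail bound in closed form, and concavity of the logarithm shows that this bound implies the original condition. The rate $O(\frac d\lambda\log n')$ follows under the variance bound used to derive it. In general, the dependence on $1/\lambda$ is quadratic.

## 7 Supplementary Materials

### 7.1 Proofs

#### 7.1.1 Proof of Lemma 1

*Proof.* Let $p,q,r$ be the probabilities of $1,-1,0$. Then $p-q=\mu$ and $p+q=\sigma^2+\mu^2$.

A sequence with non-positive sum has $k$ entries equal to $1$ and $l\ge k$ entries equal to $-1$. Since $q\le\sqrt{pq}$, its probability is

$$(pq)^kq^{\,l-k}r^{B-k-l}\le(\sqrt{pq})^{k+l}\,r^{B-k-l}.$$

The right side, summed over all sequences in $\{-1,0,1\}^B$, equals $(r+2\sqrt{pq})^B$. By Cauchy–Schwarz,

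$$(r+2\sqrt{pq})^2\le\big(r+(p+q)\big)\Big(r+\frac{4pq}{p+q}\Big)=1-\frac{(p-q)^2}{p+q}=\frac{\sigma^2}{\sigma^2+\mu^2}.\qquad\square$$

#### 7.1.2 Proof of Lemma 2

*Proof.* We have $2MT=\frac{2\mu}{1+\mu}\le1$. Let $U$ be uniform on $[0,T]$ with probability $2MT$, and let $U=0$ otherwise. Then $E[U]=MT^2=\mu^2$, and Jensen's inequality gives

$$2D=2M\int_0^T\log\Big(1+\frac y{\sigma^2}\Big)\,dy=E\Big[\log\Big(1+\frac U{\sigma^2}\Big)\Big]\le\log\Big(1+\frac{\mu^2}{\sigma^2}\Big).\qquad\square$$

#### 7.1.3 Proof of Theorem 1

*Proof.* Fix $j\in J$. Each round changes only one score, so the i.i.d. variables $Z_b=x_{mb}-x_{jb}$ take values in $\{-1,0,1\}$. Their variance is $\sigma_j^2$. For every $i$,

$$E[x_{ib}]=\sum_t\operatorname{sgn}(w_th_{it})\frac{|w_th_{it}|}S=\frac{c_i}S,$$

so their mean is $\lambda_j$, which therefore lies in $(0,1]$. By Lemma 2, (1) implies (2). By Lemma 1 and (2),

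$$P(x_m\le x_j)\le\left(\frac{\sigma_j^2}{\sigma_j^2+\lambda_j^2}\right)^{B/2}\le\frac\delta{n'}.$$

If $\sigma_j=0$, the middle term is $0$ and no condition is needed. A union bound over $j\in J$ gives the result. $\square$

#### 7.1.4 Proof of Corollary 1

*Proof.* We may assume $\sigma_j>0$. From $\log(1+u)\ge\frac u{1+u}$ and $T_j\le2\lambda_j$, the denominator of (1) satisfies

$$M_j\int_0^{T_j}\log\Big(1+\frac y{\sigma_j^2}\Big)dy\ \ge\ M_j\int_0^{T_j}\frac{y\,dy}{\sigma_j^2+2\lambda_j}=\frac{\lambda_j^2}{2(\sigma_j^2+2\lambda_j)}.$$

This proves the first claim. The second follows from $\sigma_j^2\le Kd\lambda_j$ and $\lambda_j\ge\lambda$. The third follows from $\sigma_j^2\le1$ and $\lambda\le\lambda_j\le1$. $\square$

#### 7.1.5 Proof of Theorem 2

*Proof.* Take $\mathbf w=(1,\dots,1)^T$, $\mathbf h_1=(1+(n-1)\lambda)\mathbf w$, and $\mathbf h_j=(1-\lambda)\mathbf w$ for $j\ge2$. Then $m=1$, $S=nd$, and $\lambda_j=\lambda$ for all $j\ge2$. A round selects index $j$ with probability $\pi_j=c_j/S$ and adds $1$ to its score. These probabilities satisfy

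$$\sum_j\pi_j^2=\frac{(1+(n-1)\lambda)^2+(n-1)(1-\lambda)^2}{n^2}=\frac{1+(n-1)\lambda^2}{n}.$$

Let $A_i\subseteq\{1,\dots,n\}^B$ be the set of sequences in which $i$ occurs strictly more often than every other index. The event in the theorem is $A_1$. The $n$ sets $A_i$ are disjoint and have equal size, so $|A_1|\le n^{B-1}$. By Cauchy–Schwarz,

$$P(A_1)^2\le|A_1|\sum_{j_1,\dots,j_B}(\pi_{j_1}\cdots\pi_{j_B})^2\le n^{B-1}\Big(\sum_j\pi_j^2\Big)^B=\frac{\big(1+(n-1)\lambda^2\big)^B}{n}.\qquad\square$$
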